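# The complexity of lifting higher-order cover cuts into facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal cover inequality for a 0–1 knapsack polytope can be lifted into a facet in polynomial time. We ask whether this remains true for the higher-order cover cuts of Sherali and Glover, which are derived from a knapsack constraint in $n$ variables together with two-sided bounds on the sums over $m$ sets of variables. We show that it is NP-hard to produce any nontrivial facet containing the face of such a cut, by whatever method. This holds even for the cut $x_1+x_2\ge 1$, with positive knapsack coefficients and with only upper bounds on disjoint sets. The same reduction shows that it is NP-hard to find even one nontrivial facet of a general-integer knapsack polytope. On the positive side, for disjoint or nested sets, we characterize the facet-defining higher-order cover cuts by a polynomial-time test. We also lift every cut that is not implied by the bounds and the valid equations into a nontrivial facet, in time polynomial for fixed $m$. The facet has integer coefficients of magnitude $n^{O(m)}$, and an exponent linear in $m$ is necessary.

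*Keywords:* 0–1 integer programming; Higher-order cover inequalities; Facets; Lifting; Integer knapsack polytope; Computational complexity

## 1. Introduction

The cover inequalities of Balas [2], Hammer et al. [9] and Wolsey [17] come with a useful guarantee. Every minimal cover inequality can be lifted into a facet of the knapsack polytope [13], and one such facet can be computed in polynomial time [18]. Sherali and Glover [14] introduced a stronger class of cuts that also exploits bounds on sums of variables. This paper asks whether the guarantee survives for that class.

Let $N=\{1,\dots,n\}$, $n\ge2$, and write $x(S)=\sum_{j\in S}x_j$. Consider the following system with integer data:

$$ax\ge a_0, \tag{1a}$$
$$\ell\le x(N)\le u, \tag{1b}$$
$$\ell_i\le x(N_i)\le u_i,\qquad i=1,\dots,m. \tag{1c}$$

The coefficients $a_j$ may have either sign, and $m\geq 1$. In [14] the sets $N_i$ partition $N$. We require only that any two of them be disjoint or nested. We refer to (1b), (1c) and $0\le x_j\le1$ as the *bounds*. Let $Z$ be the set of binary points satisfying the bounds, and assume that $X=\{x\in Z: ax\ge a_0\}$ is nonempty. For $J\subseteq N$, the *higher-order cover* (HOC) *inequality* is

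$$x(J)\ge p,\qquad\text{where } p=\min\{x(J):x\in X\}. \tag{2}$$

Put $F_J=\{x\in X:x(J)=p\}$. A facet of $\operatorname{conv}X$ is *trivial* if it is defined by a bound. A *facet lifting* of (2) is a valid inequality that defines a nontrivial facet containing $F_J$. We call (2) *essential* if it is violated by some point of $\operatorname{aff}X$ that satisfies the bounds. Our question is the following.

> Given an essential HOC inequality, can some facet lifting of it be found in polynomial time?

Any facet lifting is accepted, whether it is obtained sequentially in some order, simultaneously, or by other means. We prove the following.

- The problem is NP-hard, already for the partition structure of [14] (Proposition 10). So is the problem of finding any facet of a general-integer knapsack polytope other than a nonnegativity constraint (Corollary 8.1).
- The problem is solvable in polynomial time for every fixed $m$, with coefficients of magnitude $n^{O(m)}$ (Proposition 7). This includes the second-order cuts of Glover and Sherali [7]. Coefficients as large as $(n/3m)^{m-1}$ can be unavoidable (Corollary 9.1).
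- For arbitrary $m$, whether (2) itself defines a facet is decided by counting the components of two graphs (Corollary 3.1). Conditions for this were requested in [14].

Earlier hardness results concern a prescribed inequality or a prescribed lifting order. Hartvigsen and Zemel [10] study the recognition of lifted inequalities. Chen and Zhu [3] prove that recognizing knapsack facets is $\mathrm{D}^p$-complete, and is polynomial for a fixed number of distinct coefficients. Chen and Dai [4], answering Gu et al. [8], prove that up- and down-lifting in a given order is NP-hard. In all these settings some nontrivial facet remains easy to find, by [18]. Similarly, the theorem of Karp and Papadimitriou [11] is an obstacle to describing all facets, and does not prevent one from finding a single facet.

On the constructive side, Nemhauser and Vance [12] and Sherali and Lee [15] lift covers into facets under generalized upper bounds. Zeng and Richard [19] do so for generalized covers of a packing knapsack with disjoint cardinality constraints, and Atamtürk [1] obtains facets by lifting general-integer variables. These works start from particular families of inequalities, whereas we start from an arbitrary essential inequality (2). The lifting procedure of [14] applies to any HOC inequality, but need not end at a facet.

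Section 2 collects two basic tools. Section 3 determines the affine hull of $F_J$. Section 4 develops the lifting routine, and Section 5 proves the hardness results, independently of Sections 2–4. Section 6 gives examples, and Section 7 concludes.

## 2. Exchanges and a dynamic programming routine

Form a tree whose nodes are the sets $N$, $N_i$ and $\{j\}$, $j\in N$. Equal sets are identified and their bounds are intersected. The parent of a set is the smallest set that strictly contains it, and the parent of $N$ is an additional leaf $n+1$. There are at most $m+1$ internal nodes. We put $a_{n+1}=0$ and $e_{n+1}=0$, where $e_1,\dots,e_n$ are the unit vectors.

For distinct $j,k\in N\cup\{n+1\}$, the *exchange* $(j,k)$ is the vector $e_k-e_j$. Its *loss* is $a_j-a_k$, and its *route* is the tree path from $j$ to $k$. It is *admissible* at $z\in Z$ if $z+e_k-e_j\in Z$. The following properties are familiar from the theory of generalized polymatroids [5].

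**Proposition 1.** *Let $z\in Z$.*

(a) *For $x\in Z$, the vector $x-z$ is a sum of at most $n$ exchanges such that $z$ plus any subcollection of them lies in $Z$ and agrees with $z$ wherever $x$ does.*

(b) *Let $(j,k)$ and $(j',k')$ be admissible at $z$. If their routes have no common node, then $z$ plus both lies in $Z$. Otherwise, each of $(j,k')$ and $(j',k)$ is admissible or has equal endpoints.*

**Proof.** Regard a vector $d$ as the flow that sends $d(S)$ into each set $S$ from its parent. Flow is conserved at internal nodes, and an exchange is a unit flow along its route. The bounds on $z+d$ confine each edge flow to an interval that contains zero and has integer ends.

For (a), decompose $x-z$ into unit path flows without cancellation. Each path has an end in $N$, and each $j\in N$ is an end at most once. The first case of (b) is immediate. In the second, splicing the routes gives walks from $j$ to $k'$ and from $j'$ to $k$ that use edges only in directions of positive capacity. A walk in a tree traverses every edge of the path between its ends in the forward direction. □

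The next result extends Zemel's device [18] of indexing a dynamic program by values of the cut instead of by knapsack weights.

**Proposition 2.** *Let $H$ be an integer $q\times n$ matrix with entries of magnitude at most $\beta$. The set $\{Hx:x\in X\}$ can be listed, with a point maximizing $ax$ for each listed value, in time polynomial in $(2n\beta+1)^q$ and the input size. The same holds when some variables are fixed.*

**Proof.** For each set $S$ in the tree, consider the binary vectors supported on $S$ that satisfy the bounds of $S$ and its descendants. For each value of $(x(S),Hx)$, store one such vector maximizing $ax$. The table of $S$ is obtained by merging the tables of its children one at a time, and then deleting the entries that violate the bounds of $S$. Each table has at most $(n+1)(2n\beta+1)^q$ entries. At $N$, retain those with $ax\ge a_0$. □

## 3. Characterization of facet-defining HOC inequalities

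Let $x^*$ maximize $ax$ over $\{x\in Z:x(J)\le p\}$. Since this set contains $F_J$, we have $\sigma\equiv ax^*-a_0\ge0$, and hence $x^*\in F_J$.

Call an exchange $(j,k)$ that is admissible at $x^*$ *rising* if $j\notin J$ and $k\in J$, *falling* if $j\in J$ and $k\notin J$, and *level* otherwise. The optimality of $x^*$ gives the following property.

> (P) Every level exchange has nonnegative loss. A rising and a falling exchange from the same decomposition in Proposition 1(a) have nonnegative total loss.

Let $c^+$ and $c^-$ be the least losses of a rising and of a falling exchange, with value $+\infty$ if there is none. Call an exchange of loss $c$ *usable* if

- it is level and $c\le\sigma$, or
- it is rising and $c+c^-\le\sigma$, or
- it is falling and $c+c^+\le\sigma$.

Let $G_J$ be the undirected graph on $N\cup\{n+1\}$ whose edges are the usable exchanges, and let $\kappa_J$ be its number of components. Put $\delta_J=1$ if $c^++c^-\le\sigma$, and $\delta_J=0$ otherwise.

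**Proposition 3.** *The affine hull of $F_J$ is given by*

$$x(J)=p,\qquad x(C)=x^*(C)\ \text{ for every component } C \text{ of } G_J \text{ with } n+1\notin C. \tag{3}$$

*Its dimension is $n+1-\kappa_J-\delta_J$. A variable is constant on $F_J$ if and only if it is isolated in $G_J$.*

**Proof.** Call the sum of a rising and a falling exchange a *cheap pair* if its total loss is at most $\sigma$. Let $V$ be the span of the usable level exchanges and the cheap pairs. We first show that $\operatorname{aff}F_J=x^*+V$.

For $x\in F_J$, a decomposition of $x-x^*$ contains equally many rising and falling exchanges. Pair them arbitrarily. By (P), each pair and each level exchange has nonnegative loss. These losses total at most $\sigma$, so each is at most $\sigma$. Hence $x-x^*\in V$.

Conversely, adding a usable level exchange to $x^*$ gives a point of $F_J$. So does adding a cheap pair whose routes are disjoint. Suppose that the routes of a cheap pair $(j,k)+(j',k')$ meet. By Proposition 1(b), the pair equals $(j,k')+(j',k)$, where each term is a level exchange or zero. The two losses are nonnegative and total at most $\sigma$, so each nonzero term is usable. This proves the claim.

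Let $W$ be the span of all usable exchanges. It consists of the vectors $d$ with $d(C)=0$ for every component $C$ not containing $n+1$, and it has dimension $n+1-\kappa_J$. If $\delta_J=0$, all usable exchanges are level and $V=W$.

If $\delta_J=1$, let $g^+$ and $g^-$ attain $c^+$ and $c^-$. Every usable rising exchange forms a cheap pair with $g^-$, and every usable falling exchange forms one with $g^+$. Thus $W=V+\mathbb Rg^+$. Since $d(J)=0$ on $V$ and $g^+(J)=1$, the space $V$ is the hyperplane $d(J)=0$ of $W$. This gives (3) and the dimension.

Isolated variables are constant by (3). A non-isolated $k\in N$ occurs in a usable level exchange or in a cheap pair. It cannot cancel within the pair, because all admissible exchanges change $x_k^*$ in the same direction. □

Taking $J=\varnothing$ and $p=0$ gives $F_\varnothing=X$. Since $p$ and $x^*$ are supplied by Proposition 2, we obtain the following test.

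**Corollary 3.1.** *The inequality (2) defines a facet of $\operatorname{conv}X$ if and only if $\kappa_J+\delta_J=\kappa_\varnothing+1$. This can be checked in polynomial time.*

We also need a bound on the number of components.

**Proposition 4.** *Let $(j,k)$ and $(j',k')$ be usable exchanges whose routes meet, with $j,j'$ both in $J$ or both outside $J$. Then they share an endpoint, or one of $(j,k')$ and $(j',k)$ is usable. Consequently, $G_J$ has at most $2(m+1)$ components with more than one vertex.*

**Proof.** If there is no shared endpoint, both crossed exchanges are admissible. The exchange $(j,k')$ has the same type as $(j',k')$, and its loss is greater by $a_j-a_{j'}$. The exchange $(j',k)$ has the same type as $(j,k)$, and its loss is greater by $a_{j'}-a_j$. One of these differences is nonpositive, so one crossed exchange is usable.

It follows that the routes through a given internal node belong to at most two components. Every route contains an internal node. □

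## 4. Lifting HOC inequalities for a fixed number of bounds

Sequential lifting faces two difficulties here. Releasing one variable can raise the dimension by more than one, and lifting coefficients can be negative, so that there is no evident bound on their growth. We avoid both by first treating $O(m)$ suitably chosen directions simultaneously. Throughout this section, (2) is essential.

### 4.1. Choosing an initial restriction

We begin with the two dominance operations of [14]. If some $k\in J$ has $x_k=0$ throughout $F_J$, replace $(J,p)$ by $(J\setminus\{k\},p)$. If some $k\notin J$ has $x_k=1$ throughout $F_J$, replace $(J,p)$ by $(J\cup\{k\},p+1)$.

The new inequality is tight on the old face, and it is valid because $x(J)\ge p+1$ on the rest of $X$. It implies the old inequality over the unit cube, so it is essential. As the face only grows, each index is moved at most once. We may therefore assume that neither operation applies.

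Let $A_0$ be the set of variables that are not constant on $F_J$, and write $\hat B=B\cup\{n+1\}$ for $B\subseteq N$. Outside $A_0$, we now have $x_j^*=1$ exactly when $j\in J$. Hence

$$\text{both endpoints of every rising exchange lie in } \hat A_0. \tag{4}$$

Take a maximizer $x$ of $ax$ over $Z$ and decompose $x-x^*$. Since $x(J)\ge p$, we can delete all level exchanges and all falling exchanges, each of the latter together with a rising one. By (P) and (4), the result is a maximizer $x^\circ$ that agrees with $x^*$ outside $A_0$. Let $G$ be the graph $G_\varnothing$ constructed at $x^\circ$.

For $A_0\subseteq B\subseteq N$, put

$$X_B=\{x\in X:x_j=x_j^*\text{ for all }j\notin B\}.$$

This set contains $F_J$ and $x^\circ$, and it is again of the form (1). Its graph at $x^\circ$ is the induced subgraph $G[\hat B]$ together with isolated vertices.

Call $B$ *linked* if every component of $G$ with more than one vertex meets $\hat B$ in a nonempty set that induces a connected subgraph. For linked $B$, Proposition 3 gives

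$$\operatorname{aff}X_B=\{x\in\operatorname{aff}X:x_j=x_j^*\text{ for all }j\notin B\}. \tag{5}$$

Moreover, if $k\in N\setminus B$ has a neighbor in $\hat B$, then $B\cup\{k\}$ is linked and

$$\dim X_{B\cup\{k\}}=\dim X_B+1. \tag{6}$$

If there is no such $k$, all variables outside $B$ are isolated in $G$, and $X_B=X$.

**Proposition 5.** *One can find in polynomial time a linked set $A\supseteq A_0$ with $|A\setminus A_0|=O(m)$, and a point $z\in\operatorname{aff}X_A$ with $z(J)<p$ that satisfies every bound tight at $x^*$.*

**Proof.** By Proposition 3 and linear programming, find $\bar x\in\operatorname{aff}X$ that satisfies the bounds and violates (2). The vector $\bar d=\bar x-x^*$ solves the following system in $d$:

- $d(J)=\bar d(J)$, and $d(S)=\bar d(S)$ for each internal node $S$;
- $d(C)=0$ for each component $C$ of $G$ not containing $n+1$;
- $d_j\ge0$ if $x_j^*=0$, and $d_j\le0$ if $x_j^*=1$.

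After the isolated variables are eliminated, $O(m)$ equations remain, by Proposition 4. A basic feasible solution $d$ therefore has $O(m)$ nonzero entries. Put $z=x^*+d$. Then $z\in\operatorname{aff}X$, $z(J)<p$, and $z$ satisfies the bounds that are tight at $x^*$.

Next, select $O(m)$ edges of $G$. For each internal node of the tree, and each tree edge between internal nodes, select an edge of $G$ whose route contains it, if there is one. For each non-isolated vertex in $\operatorname{supp}d\cup\{n+1\}$, select an incident edge. Let $A$ consist of $A_0$ and the endpoints in $N$ of the selected edges. Then $\operatorname{supp}d\subseteq A$.

Every vertex of $\hat A$ that is not isolated in $G$ is incident with an edge of $G[\hat A]$. For vertices in $A_0$, this follows from Proposition 3, because they are not constant on $X_A$. For the others it holds by construction.

Let $C$ be a component of $G$ with more than one vertex. The internal nodes on the routes of its edges form a nonempty subtree. Each node and each edge of this subtree lies on a selected route. By Proposition 4, the corresponding selected edges belong to $C$, and two edges of $G[\hat A]$ whose routes meet lie in one component of $G[\hat A]$. Moving along the subtree shows that these selected edges, and then all edges of $G[C\cap\hat A]$, lie in a single component of $G[\hat A]$. Thus $A$ is linked, and $z\in\operatorname{aff}X_A$ by (5). □

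### 4.2. The lifting routine

Let $y(x)\in\mathbb R^q$ have first coordinate $x(J\cap A)-x^*(J\cap A)$, followed by the coordinates $x(C)-x^*(C)$ for the components $C$ of $G_J$ contained in $A$. The singletons among these components lie in $A\setminus A_0$. Hence $q=O(m)$ by Propositions 4 and 5, and also $q\le n+1$.

Let $K$ be the cone generated by $y(X_A)$. By (3), the equation $y(x)=0$ defines $\operatorname{aff}F_J$ within $\operatorname{aff}X_A$. Consequently, a facet $wy\ge0$ of $K$, relative to its linear span, gives a facet $wy(x)\ge0$ of $\operatorname{conv}X_A$ containing $F_J$. The vector $y(z)$ lies in the span of $K$. It does not lie in $K$, because its first coordinate is negative.

**Routine FACET($J$).**

*Initialization.* Apply the dominance operations, and determine $x^*$, $G$, $A$ and $z$ as above.

*Step 1.* List $y(X_A)$ by Proposition 2. Find an integer vector $w$ that defines a facet of $K$ and has $wy(z)<0$. Set $h(x)=wy(x)$ and $B=A$.

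*Step 2.* If no $k\in N\setminus B$ has a neighbor in $\hat B$ in the graph $G$, output $h(x)\ge0$ and stop. Otherwise choose such a $k$ and compute

$$\lambda=\min\{h(x):x\in X_{B\cup\{k\}},\ x_k\ne x_k^*\}. \tag{7}$$

Replace $h(x)$ by $h(x)-\lambda|x_k-x_k^*|$, where the absolute value stands for $x_k$ or $1-x_k$. Add $k$ to $B$ and repeat Step 2.

Let $\beta$ be the largest magnitude of a variable's coefficient in $h$ after Step 1.

**Proposition 6.** *At every stage, $h\ge0$ defines a facet of $\operatorname{conv}X_B$ containing $F_J$, and the coefficients of the variables are integers of magnitude at most $(2n^2+1)\beta$.*

**Proof.** The facet property follows as in Padberg [13]. Formula (7) preserves validity and integrality, and it supplies a tight point outside $\operatorname{aff}X_B$. By (6), one such point suffices. The function $h$ is unchanged on $X_A$, where it is not identically zero.

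For the bound, write $h(x)=\pi(x-x^*)$ and put $\pi_{n+1}=0$. Let $x\in X_B$ satisfy $h(x)=0$, and let $g$ be an exchange in a decomposition of $x-x^*$.

- If $g$ is rising, then $|\pi g|\le2\beta$ by (4).
- If $g$ is level, then $x-g\in X_B$ by (P). Hence $\pi g\le0$.
- If $g$ is falling, the decomposition also contains a rising exchange $g'$, and $x-g-g'\in X_B$ by (P). Hence $\pi g\le-\pi g'\le2\beta$.

There are at most $n$ values $\pi g$. Each is at most $2\beta$, and their sum is zero. Therefore $|\pi g|\le2n\beta$ for all of them.

Let $\Gamma$ be the graph on $\hat B$ formed by these exchanges, taken over all tight points $x$. We claim that every component $C$ of $\Gamma$ meets $\hat A$. Otherwise, $x(C)=x^*(C)$ holds at all tight points and on all of $X_A$. These points together span $\operatorname{aff}X_B$, so $x(C)$ is constant on $X_B$. However, the rule for choosing $k$ joins every vertex of $B\setminus A$ to $\hat A$ in $G[\hat B]$, so some edge of $G[\hat B]$ leaves $C$. Adding that exchange to $x^\circ$ changes $x(C)$ within $X_B$, a contradiction.

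Every vertex of $B$ is thus within $n$ edges of $\hat A$ in $\Gamma$, and $\pi$ changes by at most $2n\beta$ along each edge. □

**Proposition 7.** *For an essential HOC inequality, FACET($J$) produces a facet lifting with integer coefficients of magnitude $n^{O(m)}$. Its running time is $n^{O(m)}$ times a polynomial in the input size.*

**Proof.** In Step 1, choose $\dim K$ coordinates onto which the span of $K$ projects bijectively, and restrict $w$ to them. A vertex of

$$\{w:\ wy\ge0\text{ for all }y\in y(X_A),\ \ wy(z)=-1\}$$

is a suitable facet normal. It is found by linear programming over $n^{O(m)}$ constraints. The vectors in $y(X_A)$ have integer entries of magnitude at most $n$, so by Cramer's rule the primitive integer multiple of this normal has entries of magnitude at most $q!\,n^q$. Thus $\beta=n^{O(m)}$. Propositions 2 and 6 then give the time bound for the at most $n$ problems (7).

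At termination $X_B=X$, so the output defines a facet containing $F_J$. If this facet were trivial, $h$ would agree on $\operatorname{aff}X$ with a positive multiple of the slack of a bound tight at $x^*$. But $z$ satisfies every such bound, while $h(z)=wy(z)<0$. □

## 5. Hardness of finding any facet lifting

The plan is to construct a polytope with one known candidate facet. If a given instance of an NP-complete problem has no solution, the candidate is the only nontrivial facet. If the instance has a solution, the candidate is invalid. Any nontrivial facet then reveals the answer.

### 5.1. Sums of unit fractions and integer knapsacks

Wojtczak [16] used prime denominators to prove strong NP-hardness of subset sum with rational weights. We borrow this idea, but need two further restrictions: all numerators must equal one, and the target must exceed one by a single unit of a common denominator.

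**Proposition 8.** *Given integers $U_1,\dots,U_v\ge2$ in unary and a common multiple $L\ge2\max_iU_i$ in binary, it is NP-hard to decide whether*

$$\sum_{i=1}^v\frac{s_i}{U_i}=1+\frac1L \tag{8}$$

*has a solution in nonnegative integers.*

**Proof.** We reduce from Exact Cover by 3-Sets [6]. Identify the $3k$ elements of the ground set with the first $3k$ primes exceeding $3k$. Let $\rho$ be the largest of them, which is polynomial in $k$. Let $P$ be their product, and let $P_T$ be the product of the primes in a given triple $T$.

We use the following observation twice. Among $3k+1$ consecutive terms of an arithmetic progression, each ground prime that does not divide the common difference divides at most one term. Some term is therefore divisible by none of those primes.

*Construction.* Put

$$E=(3k+1)\rho^6,\qquad D=(4k+3)E.$$

Let $\Omega$ be the set of integers in $[1,D]$ that are coprime to $P$, and let $\Lambda$ be their least common multiple. Choose a prime $q$ with $4D<q<8D$, so that $q\nmid P\Lambda$. As $1/q<1/(4D)$, there is an integer $r$ with $0<r<q$ and

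$$\frac{k+1/4}{D}\le1-\frac rq\le\frac{k+1/2}{D}. \tag{9}$$

By the observation, there is an integer $\mu$ coprime to $P$ with

$$rP\Lambda\mu\equiv1\pmod q,\qquad 4D^2\le\mu\le4D^2+(3k+1)q.$$

Set $L=qP\Lambda\mu$. For each triple $T$, the integer $L/P_T$ is coprime to $P_T$. Since $(3k+1)P_T^2\le E$, the observation gives an integer $\omega_T$ coprime to $P$ with

$$\omega_T\equiv L/P_T\pmod{P_T},\qquad D\le P_T\,\omega_T\le D+E.$$

In particular, $\omega_T\in\Omega$. The list of denominators consists of

$$q,\qquad U_T=P_T\,\omega_T\ \text{ for each triple }T,\qquad \mu\omega\ \text{ for each }\omega\in\Omega.$$

Denote the corresponding unknowns by $s_0$, $s_T$ and $s_\omega$. Every denominator is a proper divisor of $L$ and is polynomially bounded in $k$. The integer $L$ has polynomially many digits, so the construction takes polynomial time.

Multiplied by $L$, equation (8) reads $\sum_i(L/U_i)s_i=L+1$. Modulo $q$, only the term in $s_0$ survives. Modulo a ground prime $\nu$, only the terms with $\nu\in T$ survive, and $L/U_T\equiv1\pmod\nu$ for these. The equation thus holds modulo $qP$ if and only if

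$$s_0\equiv r\pmod q,\qquad \sum_{T\ni\nu}s_T\equiv1\pmod\nu\ \text{ for every ground prime }\nu. \tag{10}$$

*A solution gives an exact cover.* By (10), $s_0\ge r$, and the triples with $s_T>0$ cover the ground set. By (9) and $L>4D$,

$$\frac{\sum_Ts_T}{D+E}\le1+\frac1L-\frac rq<\frac{k+3/4}{D}=\frac{k+1}{D+E}.$$

Hence at most $k$ triples are used, and the cover is exact.

*An exact cover gives a solution.* Put $s_0=r$, and let $s_T$ indicate the triples of the cover. The amount still to be represented is

$$R=1+\frac1L-\frac rq-\sum_T\frac{s_T}{U_T}\ \ge\ \frac1{4D}.$$

By (10), the integer $LR$ is divisible by $qP$. So $\mu R$ is an integer multiple of $1/\Lambda$, and $\mu R\ge D$.

The fractions $1/\omega$, $\omega\in\Omega$, generate the group $\Lambda^{-1}\mathbb Z$. Hence $\mu R=\sum_{\omega\in\Omega}s_\omega/\omega$ for some integers $s_\omega$. Reduce $s_\omega$ into the range $0\le s_\omega<\omega$ for each $\omega>1$, and absorb the difference in the term $\omega=1$. The reduced terms total less than $D$, so that term is also nonnegative. Then $R=\sum_\omega s_\omega/(\mu\omega)$, as required. □

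For data as in Proposition 8, put $b_i=L/U_i\ge2$ and

$$Y=\Big\{s\in\mathbb Z_+^v:\ \sum_ib_is_i\le L+1\Big\}.$$

**Corollary 8.1.** *Given a general-integer knapsack set $\{s\in\mathbb Z^v_+:\sum_i b_is_i\le b_0\}$ with $0<b_i\le b_0$, it is NP-hard to find any facet of its convex hull other than a nonnegativity constraint. This holds even when the ratios $b_0/b_i$ are polynomially bounded in the input size.*

**Proof.** If (8) has no solution, then $\sum_is_i/U_i\le1$ is valid for $Y$. Since $Y$ contains $0$ and all points $U_ie_i$, its convex hull is a simplex, and this inequality defines its only nontrivial facet. If (8) has a solution, the inequality is invalid. Comparing any nontrivial facet with it therefore decides (8). □

### 5.2. Transfer to HOC inequalities

Partition the binary variables into $N_0=\{1,2\}$ and sets $N_1,\dots,N_v$ with $|N_i|=U_i+1$. Let $X$ be defined by

$$L(x_1+x_2)+\sum_{i=1}^vb_i\,x(N_i)\ge(v+1)L-1,\qquad x(N_i)\le U_i,\quad i=1,\dots,v, \tag{11}$$

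with all other inequalities in (1b) and (1c) redundant. This is a system of the type studied in [14], with $m=v+1$. Write $t=x_1+x_2-1$ and $s_i=U_i-x(N_i)$.

**Proposition 9.** *The polytope $\operatorname{conv}X$ is full-dimensional, and $x_1+x_2\ge1$ is an essential HOC inequality on whose face no variable is constant. Up to scaling, its facet liftings are exactly the inequalities $\pi s\le t$ for which $\pi s\le1$ defines a facet of $\operatorname{conv}Y$.*

**Proof.** The system (11) reads $\sum_ib_is_i\le Lt+1$ and $s\ge0$. The value $t=-1$ is infeasible. Since $b_i\ge2$, the value $t=0$ forces $s=0$, and every $s\in Y$ has $s_i\le U_i$. The image of $X$ under $(t,s)$ is therefore $\{0\}\cup(\{1\}\times Y)$.

The set $F=F_{\{1,2\}}$ consists of the binary points having exactly one zero in each of $N_0,\dots,N_v$. No variable is constant on it, and its affine hull is $\{t=0,\ s=0\}$. As $Y$ contains $0$ and the unit vectors, $\operatorname{conv}X$ is full-dimensional. The point $x=0$ shows that the cut is essential.

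An affine function vanishing on $F$ is a linear function of $(t,s)$. Hence the facets containing $F$ correspond to the facets of the cone generated by $\{1\}\times Y$. These are the bounds $s_i\ge0$ and the stated inequalities $\pi s\le t$. The latter are nontrivial, since no bound that is tight on $F$ involves $t$. □

**Corollary 9.1.** *For every fixed $m\ge2$ and infinitely many $n$, there is an essential HOC inequality all of whose integer facet liftings have a coefficient of at least $(n/3m)^{m-1}$.*

**Proof.** For large $V$, let $U_1,\dots,U_{m-1}$ be distinct primes in $[V,2V]$, and let $L=2\prod_iU_i$. All $b_i$ are even and $L+1$ is odd, so (8) has no solution. The only facet lifting is thus $\sum_is_i/U_i\le t$, that is,

$$x_1+x_2+\sum_{i=1}^v\frac{x(N_i)}{U_i}\ge v+1. \tag{12}$$

In any integer form of (12), the coefficient of $x_1$ is a positive multiple of $\prod_iU_i\ge V^{m-1}$. Finally, $n\le3mV$. □

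**Proposition 10.** *Each of the following tasks is NP-hard, even when the sets $N_i$ partition $N$, all $a_j$ are positive, all lower bounds are zero, and the given essential HOC inequality is $x_1+x_2\ge1$.*

(a) *Find a facet lifting of the given inequality.*

(b) *Given also a rational point of the continuous relaxation that violates the inequality, find a facet of $\operatorname{conv}X$ that cuts off this point.*

**Proof.** The system (11) has polynomial size because the $U_i$ are given in unary. By Proposition 9 and the proof of Corollary 8.1, inequality (12) is the only facet lifting if (8) has no solution, and is invalid otherwise. This proves (a).

For (b), let $\tilde x$ be the average of the points of $F$, and put

$$\bar x=\tilde x-\tfrac\varepsilon2(e_1+e_2),\qquad \varepsilon=\frac1{L\,2^n\,n!}.$$

This point has $t=-\varepsilon$ and $s=0$, and it lies in the continuous relaxation. Every facet of a full-dimensional 0–1 polytope has an integer description whose variable coefficients have magnitude at most $(n-1)!$. If the facet does not contain $F$, its slack at $\tilde x$ is then at least $1/|F|\ge2^{-n}$, so $\bar x$ satisfies it. Any facet that cuts off $\bar x$ is therefore a facet lifting, and (a) applies. □

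The reduction also gives a form of the Karp–Papadimitriou obstruction [11] that applies to a single facet.

**Corollary 10.1.** *Let $\mathcal C$ be a language in NP whose members are pairs consisting of a system (1) and an inequality valid for it, written with coprime integer coefficients. Unless $\mathrm{NP}=\mathrm{coNP}$, there are systems (11) for which $\mathcal C$ contains no facet lifting of $x_1+x_2\ge1$.*

**Proof.** Otherwise, (8) would be unsolvable exactly when the pair formed by (11) and the integer form of (12) belongs to $\mathcal C$. This would place a coNP-hard problem in NP. □

**Remark 1.** Sherali and Glover [14, Section 7] leave open an efficient implementation of their lifting procedure for coefficients larger than one. That procedure maintains an inequality $x(J)-p\ge\sum_k\pi_k|x_k-x_k^*|$ with nonnegative integers $\pi_k$. After the variables that are constant on $X$ have been removed, validity forces $\pi_k\le n$. Proposition 2 therefore implements the procedure in polynomial time. This is consistent with Proposition 10: on (11) no variable is constant on $F$, so every $\pi_k$ is zero.

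## 6. Illustrative examples

We first apply Corollary 3.1 to the example of [14]. There $a=(13,12,9,7,5,4,3,2,2,2)$ and $a_0=25$, and the bounds are

$$1\le x(N)\le3,\qquad 0\le x(\{1,\dots,5\})\le3,\qquad 1\le x(\{6,\dots,10\})\le3.$$

For $J=\varnothing$, the maximizer has support $\{1,2,6\}$ and $\sigma=4$. The components of $G_\varnothing$ are $\{1,2,3\}$, $\{4\}$, $\{5\}$, $\{6,\dots,10\}$ and $\{11\}$, so $\dim X=6$.

For the cut $x_1+x_6\ge1$, the point $x^*$ has support $\{1,2,7\}$ and $\sigma=3$. The exchanges $(7,6)$ and $(1,3)$ give $c^+=-1$ and $c^-=4$, so $\delta_J=1$. The usable level exchanges are $(2,3)$, $(7,8)$, $(7,9)$ and $(7,10)$. The components are thus unchanged, and the cut defines a facet. This was verified in [14] by listing affinely independent points.

To illustrate Section 5, take $N_1=\{3,4,5\}$ and $N_2=\{6,7,8,9\}$, with

$$6(x_1+x_2)+3x(N_1)+2x(N_2)\ge a_0,\qquad x(N_1)\le2,\qquad x(N_2)\le3.$$

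For both $a_0=18$ and $a_0=17$, the cut $x_1+x_2\ge1$ has the same six-dimensional face. When $a_0=18$, its only facet lifting is the knapsack constraint itself. When $a_0=17$, the identity $\frac12+\frac23=1+\frac16$ makes that inequality invalid, and the facet liftings become

$$3(x_1+x_2)+x(N_1)+x(N_2)\ge8,\qquad 4(x_1+x_2)+2x(N_1)+x(N_2)\ge11.$$

Any one facet lifting distinguishes the two cases.

## 7. Conclusions

HOC inequalities can be generated and tested for being facet-defining in polynomial time, yet it is NP-hard to lift an essential one into any nontrivial facet. The difficulty comes from the slacks of the bounding inequalities, which behave as general-integer variables. With a fixed number of such inequalities, polynomial-time lifting is restored.

Two questions remain open. First, our reduction uses bounds $u_i$ that grow with the instance, so the case of many sets with bounded $u_i$ is not settled. Second, the point in Proposition 10(b) violates the cut by an exponentially small amount, while the facet returned by FACET($J$) need not cut off a prescribed point. We have not determined the complexity of finding a violated facet when $m$ is fixed or when the violation is large.
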